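# Split Sampling When the Brackets Change the Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The brackets offered in a survey question can change the value that a respondent has in mind. We allow this perception effect to have unknown form. We assume that perceived values have a known bounded range and continuous distribution functions, and that their distribution depends on the brackets through an unknown continuous index of topological dimension at most $k$. With $2k+2$ randomly placed brackets per variable, every parameter that the effect leaves unchanged is point identified. With fewer brackets, no design identifies even an unaffected mean throughout this class.

We then consider a linear parameter of one bracketed variable, with $k\ge1$, smoothness of order $\alpha$ and non-adaptive designs. With at least $2k+2$ brackets, $S$ schemes and cuts at least $w$ apart, the smallest worst-case width of the identified set has order $S^{-\alpha/(2k+1)}+w^{\alpha+1}$. Up to logarithms, the minimax error from $N$ respondents is $N^{-\alpha/(2\alpha+2k+1)}$ with $2k+2$ brackets and $N^{-\alpha/(2\alpha+2k)}$ with $4k+3$ or more.

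## 1. Introduction

Surveys often collect sensitive quantities in brackets. A respondent who will not state her weekly income may be willing to say whether it is under 300 dollars, between 300 and 900, or higher. With a single set of brackets, regression parameters are in general only set identified. Chan, Mátyás and Reguly (2024) propose *split sampling* as a remedy: different respondents receive different brackets, and their answers are combined. Their *shifting method* slides an equally spaced grid along the support.

This presumes that all respondents report on the same distribution. But respondents read brackets as a hint about what is typical, and adjust their answers (Schwarz et al., 1985; Green et al., 1998). The variation meant to reveal the distribution therefore also changes it. Chan, Mátyás and Reguly call this the *perception effect*, and suggest handling it like a fixed effect in panel data. In this paper we ask when split sampling can overcome it.

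We impose no functional form. Each scheme puts respondents in a *frame*, which determines the distribution of perceived values in an unknown way. The frame is an unknown continuous function of the scheme and has dimension at most $k$. A scheme-specific shift has $k=1$, and a shift with a rescaling has $k=2$. We study parameters that are the same in every frame, such as a regression slope when perception errors are uncorrelated with the regressors.

Our main result is that $2k+2$ brackets are necessary and sufficient in this model. If perceived values have a known bounded range and continuous distribution functions, then $2k+1$ freely varying cuts identify all such parameters. This holds for any number of bracketed variables, in linear and nonlinear models alike. With $2k$ cuts, two polynomial models with different means can give identical answers under every scheme. The shifting method fails with any number of brackets, even when the perception effect is additive.

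For a linear parameter of one bracketed variable in a smooth model, we also determine what this robustness costs. We find the exact order of the worst-case identified set in terms of the number of schemes and the minimum distance between cuts. The latter matters because narrow brackets are intrusive. We find the minimax rate over non-adaptive designs, up to logarithms, for $2k+2$ brackets and for at least $4k+3$. For $k=1$ and bounded first derivatives, three brackets do not identify the parameter, four give the rate $N^{-1/5}$, and seven give $N^{-1/4}$. No fixed number of brackets improves the last exponent.

Our work complements the literature on interval data. Manski and Tamer (2002), and recently Fankhauser and Peled (2026), derive identified sets for given intervals. Point identification from random cuts is known from Groeneboom and Wellner (1992), Lewbel, McFadden and Linton (2011) and Ding and Ding (2022). These results take the latent value to be unaffected by the cuts, which is our case $k=0$. Herriges and Shogren (1996) and van Soest and Hurd (2008) study specific models of anchoring. Salant and Rubinstein (2008) and Goldin and Reck (2020) study choice under frames that the analyst can name. We know of no earlier point identification result for bracketed answers in which both the frame and its effect are unknown.

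Our approach also relates to results in which $2k+1$ generic measurements determine a member of a known $k$-parameter family (Sontag, 2002). Here the family is unknown, and its parameter changes whenever the measurement does. We rely instead on a form of Lebesgue's covering theorem.

Section 2 sets out the problem and shows why shifting is not enough. Section 3 proves identification and its converse. Section 4 states the rates and constructs designs and estimators. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. The Perception Problem

There are $P$ sensitive variables, scaled to lie in $Q=[0,1]^P$, and a vector $X$ of exactly observed variables. A *scheme* with $M\ge2$ brackets per variable is a point
$$c=(c_1,\dots,c_m)\in Q^m,\qquad m=M-1.$$
Variable $p$ is cut at $c_{1p},\dots,c_{mp}$. The cuts need not be ordered, and ties give empty brackets. A respondent shown $c$ has a value $Z(c)\in Q$ in mind. Her answer reveals
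$$\mathbf 1\{Z_p(c)\le c_{jp}\},\qquad j=1,\dots,m,\quad p=1,\dots,P. \tag{1}$$

A *structure* is the family $(\mu_c)_{c\in Q^m}$ of laws of $(X,Z(c))$. The law of $X$ does not depend on $c$, and reordering the cuts of a variable does not change $\mu_c$.

A *design* is a fixed probability distribution $\pi$ on $Q^m$. Each of $N$ independent respondents receives a scheme drawn from $\pi$, independently of her characteristics. We observe the scheme, $X$ and (1). Two structures are *equivalent* under $\pi$ if they give the same distribution of these data.

### 2.1 Frames

A compact metric space has *dimension at most $k$* if it has finite open covers by arbitrarily small sets such that no point lies in more than $k+1$ of them. This holds for compact subsets of $\mathbb R^k$, and for finite unions of sets homeomorphic to them. The dimension of a product is at most the sum of the dimensions (Hurewicz and Wallman, 1941).

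**Assumption 1.**

*1.a)* There are a compact metric space $\Theta$ of dimension at most $k$ and a continuous map $\theta:Q^m\to\Theta$ such that $\mu_c$ depends on $c$ only through $\theta(c)$.

*1.b)* For each $x$, the function $F(x,z;c)=\Pr(X\le x,\,Z(c)\le z)$ is continuous in $(z,c)$.

We call $\theta(c)$ the frame. The analyst knows the bound $k$, but not $\Theta$, $\theta$, or the way the frame acts. For $P=1$ and a true value $Y$, Assumption 1.a) covers the following cases whenever the coefficients are continuous in $c$:

- fixed effects, $Z(c)=Y+B(c)$, with $k=1$;
- location and scale effects, $Z(c)=a(c)+b(c)Y$, with $k=2$;
- $Z(c)=\Phi(Y,U,\theta(c))$, with unknown $\Phi$ and unobserved individual susceptibility $U$;
- $\Pr(Z(c)\le z)=F_0(z)+\sum_{r\le k}\theta_r(c)F_r(z)$, without covariates, an analogue of the interactive effects of Bai (2009).

Frames may also branch. If respondents are drawn to one of several focal values, with a strength that depends on the scheme, then $\Theta$ is a *star* of segments joined at zero strength, and $k=1$.

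### 2.2 The parameter of interest

A parameter $\beta(\cdot)$ is *frame-free* in a structure if $\beta(\mu_c)$ is the same for every $c$. This is our exclusion restriction. If $Z(c)=Y+e(c)$ and $e(c)$ is uncorrelated with $X$, the least squares slopes are frame-free and equal those of $Y$. The error may otherwise change the distribution in any way that Assumption 1 permits. Similarly, correlations are frame-free under location and positive scale effects.

For $P=1$, our leading case is the linear parameter
$$\beta=\mathbb E[g(X)Z(c)],\qquad |g|\le1,\quad \mathbb E g(X)^2>0, \tag{2}$$
with $g$ known. Taking $g=1$ gives the mean. With bounded regressors whose first two moments are known, each least squares coefficient is a known multiple of such a parameter.

Most of our counterexamples have the form
$$\Pr(Z(c)\le z\mid X)=z+g(X)A(z,c). \tag{3}$$
Here $A$ is smooth, symmetric in the cuts, zero at $z=0$ and $z=1$, and satisfies $|\partial_zA|\le1/2$. The conditional density then lies in $[1/2,3/2]$, and
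$$\beta=\tfrac12\mathbb Eg-\mathbb Eg^2\int_0^1A(z,c)\,dz. \tag{4}$$
Two such structures give the same data under scheme $c$ if their functions $A(\cdot,c)$ agree at $c_1,\dots,c_m$.

### 2.3 The shifting method

For $P=1$, the shifting method uses the cuts $c_j=s+(j-1)/m$, with $0\le s<1/m$.

**Proposition 1.** *For every $M$ and every distribution of shifts, the shifting method fails to identify the slope on a binary regressor in the model $Z(c)=Y+B(c)$, where the law of $(X,Y)$ and the smooth function $B$ are unknown.*

*Proof.* Let $Y\in[1/4,3/4]$ be continuously distributed, with $Y$ modulo $1/m$ not independent of $X$. There is then a smooth $\phi$ of period $1/m$ such that $|\phi|\le1/8$, $|\phi'|<1$ and $\mathbb E[\phi(Y)|X=1]\ne\mathbb E[\phi(Y)|X=0]$. Compare
$$Z(c)=Y\qquad\text{and}\qquad \tilde Z(c)=Y+\phi(Y)-\frac1m\sum_j\phi(c_j).$$
Both have the stated form, and their slopes differ. In a shifting scheme all the $\phi(c_j)$ are equal. Hence $\tilde Z(c)\le c_j$ if and only if $Y+\phi(Y)\le c_j+\phi(c_j)$, which holds if and only if $Y\le c_j$. ∎

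A similar periodic ambiguity arises with grouped durations (Ridder, 1990).

## 3. Split Sampling with Free Cuts

We begin with an example. Suppose the frame is known to be the average cut. The schemes $(1/2-t,\,1/2+t)$ all have the same frame, and their cuts sweep out $[0,1]$. Together they reveal one complete distribution of perceived values, and hence every frame-free parameter.

When the frame is unknown, we cannot follow such a path. For identification, however, it is enough that one exists. Two rival structures have $2k$ frame dimensions between them. We show that $2k+1$ cuts always leave room for one cut to sweep the whole range while both frames stay fixed.

### 3.1 Identification

**Lemma 1.** *Let $\vartheta$ be a continuous map from $Q^d$ to a compact metric space of dimension at most $d-1$. There are a compact connected set $K\subset Q^d$ and an index $i$ such that $\vartheta$ is constant on $K$ and $\{t_i:t\in K\}=Q$.*

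For $P=1$ this is a classical consequence of Lebesgue's covering theorem. We give a proof for all $P$, using the splitting of a cover into disjoint families as in Ostrand (1965). See Karasev (2014) for related statements.

*Proof.* Let $U_1,\dots,U_n$ be an open cover of $Q^d$ in which no point belongs to more than $d$ sets. We first show that some $U_a$ projects onto some factor $Q$.

Suppose not, and choose $z_{a,i}\in Q$ outside the $i$th projection of $U_a$. Take a continuous partition of unity $(\phi_a)$ with $\phi_a=0$ off $U_a$. For an index set $\mathcal A$ with $1\le|\mathcal A|\le d$, put
$$E_{\mathcal A}=\Big\{t:\ \min_{a\in\mathcal A}\phi_a(t)\ge\max_{a\notin\mathcal A}\phi_a(t)+d^{-2}\Big\},$$
where an empty maximum is zero. These sets are closed, and $E_{\mathcal A}\subset U_a$ for $a\in\mathcal A$. Different index sets of the same size give disjoint sets. They also cover $Q^d$, because at each point the ordered values of the $\phi_a$ fall from at least $1/d$ to zero in at most $d$ steps.

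By Tietze's extension theorem, there are continuous maps $f_i:Q^d\to Q$ with $f_i=z_{\min\mathcal A,\,i}$ on each $E_{\mathcal A}$ such that $|\mathcal A|=i$. By Brouwer's theorem, $(f_1,\dots,f_d)$ has a fixed point $t$. It lies in some $E_{\mathcal A}$. With $i=|\mathcal A|$ and $a=\min\mathcal A$, we obtain $t\in U_a$ and $t_i=z_{a,i}$, a contradiction.

Now cover the range of $\vartheta$ by finitely many open sets of diameter below $\eta$, with no point in more than $d$ of them. The connected components of their preimages form an open cover of $Q^d$ with the same overlap bound. Pass to a finite subcover. By the first part, one member projects onto a factor. Its closure $K_\eta$ is compact and connected, and $\vartheta(K_\eta)$ has diameter at most $\eta$.

Along a sequence $\eta\to0$, the factor is the same and $K_\eta$ converges in the Hausdorff metric. The limit has the required properties. ∎

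**Proposition 2 (identification).** *Let $M\ge2k+2$, and let the design have support $Q^m$. If two structures satisfy Assumption 1 and are equivalent, then $\mu_c=\tilde\mu_c$ for at least one $c$. Consequently, any parameter is point identified among the structures that satisfy Assumption 1 and in which it is frame-free.*

*Proof.* The event $\{X\le x,\,Z(c)\le c_j\}$ is observed. Hence, for each $x$ and $j$,
$$F(x,c_j;c)=\tilde F(x,c_j;c) \tag{5}$$
for $\pi$-almost every $c$. By Assumption 1.b) and full support, (5) holds for every $c$.

The map $\vartheta=(\theta,\tilde\theta)$ takes values in a space of dimension at most $2k\le m-1$. Take $K$ and $i$ from Lemma 1 with $d=m$, and fix $c^*\in K$. For any $z\in Q$, there is $c\in K$ with $c_i=z$. Both frames at $c$ equal those at $c^*$, so
$$F(x,z;c^*)=F(x,c_i;c)=\tilde F(x,c_i;c)=\tilde F(x,z;c^*).$$
Thus $\mu_{c^*}=\tilde\mu_{c^*}$. A parameter that is frame-free in both structures can be evaluated at $c^*$. ∎

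Independent uniform cuts satisfy the design condition. Since the whole joint law agrees at $c^*$, the bracketed variables may be outcomes, regressors or both.

### 3.2 Fewer brackets

**Proposition 3 (necessity).** *Let $P=1$ and $M\le2k+1$. There are two structures satisfying Assumption 1 that are equivalent under every design, and in which (2) is frame-free but takes different values. They have the form (3), with polynomial $A$ and polynomial frames in $\mathbb R^k$.*

*Proof.* Let $\omega(z)=\frac{d^m}{dz^m}\{z(1-z)\}^{m+1}$. It vanishes at $0$ and $1$. Integration by parts gives $\int_0^1\omega(z)z^i\,dz=0$ for $i<m$, and a nonzero value for $i=m$. Write
$$\prod_{j=1}^m(z-c_j)=z^m+\sum_{i=0}^{m-1}e_i(c)z^i,$$
and, for small $\epsilon>0$, set
$$A=\epsilon\,\omega(z)\Big\{z^m+\sum_{0\le i<\min(k,m)}e_i(c)z^i\Big\},\qquad \tilde A=-\epsilon\,\omega(z)\sum_{k\le i<m}e_i(c)z^i.$$
Since $m\le2k$, each involves at most $k$ of the symmetric polynomials $e_i$, which serve as its frame. Their integrals in $z$ are different constants, so (4) gives different frame-free parameters. Their difference is $\epsilon\,\omega(z)\prod_j(z-c_j)$, which vanishes at every cut. ∎

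### 3.3 Some further remarks

*Remark 1.* Continuity of the frame cannot be dropped. Take $m+1$ smooth bumps with equal integrals and disjoint supports in $(0,1)$. Every scheme misses one support. Let $A(\cdot,c)$ be a small multiple of the first bump missed. The frame takes only finitely many values, the data are those of $A=0$, and the parameter is different.

*Remark 2.* The exclusion restriction can be approximate. Suppose a real parameter varies by at most $\zeta$ across schemes in each of two structures as in Proposition 2. Then any two of its values in those structures differ by at most $2\zeta$.

## 4. Linear Models with a Bracketed Outcome

From now on $P=1$, $k\ge1$, and the parameter is (2). Fix the law of $X$, the function $g$, an integer $\alpha\ge1$ and a constant $\Lambda\ge2$. Put
$$H(z,c)=\mathbb E[g(X)\mathbf 1\{Z(c)\le z\}],\qquad\text{so that}\qquad \beta=\mathbb Eg-\int_0^1H(z,c)\,dz.$$

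**Assumption 2.**

*2.a)* Each $Z(c)$ has a density bounded by $\Lambda$.

*2.b)* $H$ has continuous partial derivatives in $(z,c)$ up to order $\alpha$, all bounded by $\Lambda$.

*2.c)* The parameter $\beta$ is frame-free.

Let $\mathcal M$ be the class of structures satisfying Assumptions 1 and 2. Positive constants $C$ and $\kappa$ may change from line to line. They, and the constants in $\asymp$, depend only on $k,M,\alpha,\Lambda$ and $\mathbb Eg^2$.

The worst-case width of the identified set under the best design is
$$\mathcal W(S,w)=\inf_\pi\ \sup\big\{|\beta-\tilde\beta|:\ \text{two structures in }\mathcal M\text{ equivalent under }\pi\big\}.$$
The infimum is over designs supported on at most $S$ schemes, each satisfying $|c_i-c_j|\ge w$ for $i\ne j$. We write $S=\infty$ when the number of schemes is unrestricted.

**Proposition 4.** *If $M\ge2k+2$, $1\le S\le\infty$ and $0\le w\le1/(2m)$, then*
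$$\mathcal W(S,w)\asymp S^{-\alpha/(2k+1)}+w^{\alpha+1}.$$

Thus a guaranteed distance between cuts rules out point identification over $\mathcal M$, although the loss is of smaller order than that distance.

For sampling error, we allow all designs and define
$$\mathcal R_N=\inf_\pi\inf_{\hat\beta}\sup_{\mathcal M}\mathbb E|\hat\beta-\beta|.$$

**Proposition 5.** *Let $N\ge2$.*

*(a) For every $M$, $\ \mathcal R_N\ge\kappa N^{-\alpha/(2\alpha+2k)}$.*

*(b) If $M\ge4k+3$, then $\mathcal R_N\le C(\log N)^{k+2}N^{-\alpha/(2\alpha+2k)}$.*

*(c) If $M\ge2k+2$, then $\mathcal R_N\le C(\log N/N)^{\alpha/(2\alpha+2k+1)}$.*

*(d) If $M=2k+2$, then $\mathcal R_N\ge\kappa N^{-\alpha/(2\alpha+2k+1)}$.*

Without perception effects, one uniform cut gives a root-$N$ estimator, since $\beta=\mathbb E[g(X)\mathbf 1\{Z>c_1\}]$. By (a), a single frame dimension removes this possibility.

We prove the upper bounds here and the lower bounds in Section 5. Write $d=2k+1$, and let $\Sigma=\{0\le t_1\le\dots\le t_d\le1\}$.

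We use a standard interpolation bound. Let $\Omega$ be $\Sigma$ or a unit cube of dimension at most $d$, and let $\Omega_n$ be its points with coordinates in $(\alpha n)^{-1}\mathbb Z$. If the derivatives of $f$ of order $\alpha$ are bounded by a constant, then
$$\sup_\Omega|f|\le C\Big(\max_{\Omega_n}|f|+n^{-\alpha}\Big). \tag{6}$$
Indeed, $\Omega$ is a union of simplices obtained from the cubes of the grid of side $1/n$ by ordering their local coordinates. On each simplex, the values at the points of $\Omega_n$ determine a polynomial of degree at most $\alpha$. Equivalence of norms on such polynomials, applied to the Taylor polynomial of $f$ of degree $\alpha-1$, gives (6).

### 4.1 Single cuts

#### Step 1: Identification on a grid

For $t\in\Sigma$, set $t_j=1$ for $d<j\le m$ and define the scheme
$$c_j(t)=\{1-(m-1)w\}\,t_j+(j-1)w.$$
Its cuts lie in $[0,1]$ and are at least $w$ apart. We use the uniform design on $\{c(t):t\in\Sigma_n\}$, which has at most $(\alpha n+1)^d$ schemes.

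**Lemma 2.** *Suppose two structures in $\mathcal M$ satisfy $|(H-\tilde H)(c_j(t),c(t))|\le\eta$ for all $t\in\Sigma_n$ and $j\le d$. Then*
$$|\beta-\tilde\beta|\le C(\eta+n^{-\alpha}+w^{\alpha+1}).$$

*Proof.* By (6), the hypothesis extends to all $t\in\Sigma$, with $\eta$ replaced by $\eta'=C(\eta+n^{-\alpha})$.

For $t\in[0,1]^d$, let $t^\uparrow$ be its increasing rearrangement. Apply Lemma 1 to $t\mapsto(\theta,\tilde\theta)(c(t^\uparrow))$. On the resulting set $K$, the function
$$D(z)=(H-\tilde H)(z,c(t^\uparrow))$$
does not depend on $t$. Since $K$ is connected, each set $\{t^\uparrow_j:t\in K\}$ is an interval. These $d$ intervals cover $[0,1]$. Passing from $t_j^\uparrow$ to $c_j(t^\uparrow)$ moves their endpoints by at most $mw$. Hence $|D|\le\eta'$ on a set $E\subset[0,1]$ whose complement has length at most $2dmw$.

This proves the lemma if $w=0$. If $4dmw>1$, the lemma follows from $|\beta|\le1$. Otherwise, any $z$ lies in a subinterval of $[0,1]$ of length $4dmw$, at least half of which belongs to $E$. This interval contains $\alpha$ points of $E$ at mutual distances at least $\kappa w$. Lagrange interpolation at these points gives $|D(z)|\le C(\eta'+w^\alpha)$. Therefore
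$$|\beta-\tilde\beta|\le\int_0^1|D|\le\eta'+Cw(\eta'+w^\alpha).\qquad∎$$

For the upper bound in Proposition 4, take $\eta=0$ and the largest $n$ with $(\alpha n+1)^d\le S$. If no $n\ge1$ qualifies, use $|\beta|\le1$. If $S=\infty$, let $n\to\infty$.

#### Step 2: Estimator for the bracket moments

Consider a finite design and a list of $J$ moments $q=H(b,c)-H(a,c)$. Here $c$ is in the support of the design, $b$ is a cut of $c$, and $a\le b$ is a cut of $c$ or zero. If respondent $i$ receives scheme $c^{(i)}$ and perceives $Z_i$, an unbiased estimator is
$$\hat q=\frac1{N\pi\{c\}}\sum_{i=1}^N\mathbf 1\{c^{(i)}=c\}\,g(X_i)\,\mathbf 1\{a<Z_i\le b\}.$$
Bernstein's inequality, Assumption 2.a) and a union bound give
$$\mathbb E\max|\hat q-q|\le C\Big(\sqrt{V\log 2J}+U\log 2J\Big), \tag{7}$$
where, with maxima over the list,
$$V=\max\frac{b-a}{N\pi\{c\}},\qquad U=\max\frac1{N\pi\{c\}}.$$

#### Step 3: Estimator for $\beta$

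Choose a structure in $\mathcal M$ that minimizes the largest discrepancy between its moments and the $\hat q$, up to a tolerance of $1/N$. Let $\hat\beta$ be its parameter. The choice can be made measurably, from a countable family of structures whose moment vectors are dense among those of $\mathcal M$. The fitted and true moments differ by at most
$$\eta=2\max|\hat q-q|+1/N. \tag{8}$$

*Proof of Proposition 5(c).* Use the design of Step 1 with $w=0$, and the moments with $a=0$ and $b=c_j(t)$, $j\le d$. Then $U,V\le Cn^d/N$. With $n^{2\alpha+d}\asymp N/\log N$, (7) and (8) give $\mathbb E\eta\le Cn^{-\alpha}$. Now apply Lemma 2. ∎

### 4.2 Paired cuts

The probability of a narrow bracket can be estimated with small variance, a fact familiar in interval censoring (Birgé, 1999). We combine it with the usual dyadic decomposition of an interval (see, e.g., Cormode, Kulkarni and Srivastava, 2019). The difficulty is that all the dyadic pieces must be compared within one frame. We achieve this by moving pairs of cuts along a curve that visits every piece.

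*Proof of Proposition 5(b).* We may assume $N$ is large. Let $n=2^L\ge\max(\alpha,2)$. The endpoint pairs $(a,b)$ of the dyadic intervals of length $2^{-\nu}$ lie on one segment in $[0,1]^2$. Join these segments, for $\nu=1,\dots,L$, into a polygonal curve $\gamma:[0,1]\to[0,1]^2$ with at most $2L$ segments. Place $\alpha n+1$ equally spaced nodes on each segment, including its ends. The set $\mathcal G$ of nodes has at most $CLn$ elements.

Since $m\ge2d$, each $t\in[0,1]^d$ defines a scheme consisting of the $d$ pairs $\gamma(t_1),\dots,\gamma(t_d)$, with any remaining cuts at $1$.

The design draws $\nu$ uniformly from $\{1,\dots,L\}$, and then a dyadic interval $(a,b]$ of length $2^{-\nu}$ uniformly. Its endpoints form the first pair. The other $2k$ pairs are drawn independently and uniformly from $\mathcal G$. For each possible draw, we estimate $H(b,c)-H(a,c)$. Since $\pi\{c\}\ge(b-a)/(L|\mathcal G|^{2k})$,
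$$V\le CL^{2k+1}n^{2k}/N,\qquad U\le CL^{2k+1}n^{2k+1}/N.$$
Take $n^{2\alpha+2k}\asymp N/(\log N)^{2k+2}$. Then (7) and (8) give $\mathbb E\eta\le C(n^{-\alpha}+n^{1-2\alpha})\le Cn^{-\alpha}$.

Let $\tilde H$ belong to the structure fitted in Step 3. Fix a dyadic pair $(a,b)$, and apply (6) on each product of $2k$ segments of $\gamma$. Using symmetry in the cuts, we obtain
$$|(H-\tilde H)(b,c)-(H-\tilde H)(a,c)|\le\eta'=C(\eta+n^{-\alpha})$$
whenever one pair of $c$ is $(a,b)$ and the others lie anywhere on $\gamma$.

By Lemma 1, there is a set of values of $t$ on which both frames are constant and one pair visits all of $\gamma$. There, $D=(H-\tilde H)(\cdot,c)$ is a single function, and each of its dyadic increments of levels $1,\dots,L$ has absolute value at most $\eta'$. As $D(0)=0$, we have $|D(i/n)|\le(L+1)\eta'$ for $0\le i\le n$. Lagrange interpolation gives
$$|\hat\beta-\beta|\le\sup|D|\le CL(\eta+n^{-\alpha}).$$
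The risk is therefore at most $CLn^{-\alpha}\le C(\log N)^{k+2}N^{-\alpha/(2\alpha+2k)}$. ∎

## 5. Lower Bounds

All structures in this section have the form (3). Such a structure belongs to $\mathcal M$ if it satisfies Assumption 1.a), the integral $\int A\,dz$ is constant in $c$, and $A$ and its derivatives up to order $\alpha$ are bounded by $1/2$.

### 5.1 Wide brackets

Let $w>0$. Take smooth functions $b^1,b^2,\chi$ supported in $(0,1)$. Let $b^1$ and $b^2$ have integral one, with $\chi=1$ on the support of $b^1$ and $\chi=0$ on the support of $b^2$. Writing $z'=(z-1/2)/w$, set
$$\theta(c)=\sum_j\chi(c_j'),\qquad A(z,c)=\epsilon w^\alpha\big[\{1-\theta(c)\}b^1(z')+\theta(c)b^2(z')\big].$$
For a small constant $\epsilon$ this defines a structure in $\mathcal M$, with $\int A\,dz=\epsilon w^{\alpha+1}$.

An admissible scheme has at most one cut in $(1/2,1/2+w)$. If $b^1(c_j')\ne0$, then $\theta(c)=1$, and if $b^2(c_j')\neq0$, then $\theta(c)=0$. Hence $A$ vanishes at every cut, and the structure is equivalent to $A=0$. By (4), $\mathcal W(S,w)\ge\kappa w^{\alpha+1}$.

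### 5.2 A general construction

We now place the difference between two structures in a region containing no cut. As the scheme changes, this difference must move continuously from one region to another, and it can be seen while it moves. Each frame dimension lets us shrink the set of schemes where it is seen by a factor of order $h$.

Let $I_0=[1/8,3/8]$, and choose disjoint closed intervals $I_1,\dots,I_{m+1}\subset(1/2,1)$. For $l\ge1$, fix a smooth $\chi_l:[0,1]\to[0,1]$ supported in $I_l$, and a smooth $v_l$ of integral one supported in $\{\chi_l=1\}$. Put
$$n_l(c)=\sum_j\chi_l(c_j).$$
Every scheme has $n_l(c)=0$ for some $l$. If $n_l(c)<1$, then $v_l$ vanishes at every cut.

Let $h=1/(4T)\le1/(8k+2)$, where $T$ is an integer. Call a smooth function *$h$-regular* if its derivatives of order $i$ are bounded by $Ch^{-i}$ for $0\le i\le\alpha$.

A *switch* is a vector $\xi=(\xi_1,\dots,\xi_{m+1})$ of symmetric, $h$-regular, $[0,1]$-valued functions of $c$ with two properties. At each $c$ at most one coordinate is nonzero, and $\xi_l(c)\neq0$ implies $n_l(c)<1$. A switch thus takes values in a star, which has dimension one. Write $|\xi|=\sum_l\xi_l$.

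Take switches $\xi^1,\dots,\xi^{2k}$ and an $h$-regular $u\ge0$ supported in $I_0$, with $\bar u=\int u$. Define
$$B_r(z,c)=\sum_l\xi_l^r(c)\{\bar u\,v_l(z)-u(z)\},$$
$$A=-\epsilon h^\alpha\sum_{r=1}^kB_r,\qquad \tilde A=\epsilon h^\alpha\Big(u+\sum_{r=k+1}^{2k}B_r\Big). \tag{9}$$

**Lemma 3.** *For a sufficiently small constant $\epsilon$, both structures in (9) belong to $\mathcal M$. Their parameters differ by $\epsilon h^\alpha\bar u\,\mathbb Eg^2$, and at every cut*
$$(\tilde A-A)(c_j,c)=\epsilon h^\alpha u(c_j)\Big(1-\sum_{r=1}^{2k}|\xi^r(c)|\Big). \tag{10}$$

*Proof.* The frames are $(\xi^1,\dots,\xi^k)$ and $(\xi^{k+1},\dots,\xi^{2k})$. Each lies in a product of $k$ stars. The derivatives of $A$ and $\tilde A$ of order $i\le\alpha$ are bounded by $C\epsilon h^{\alpha-i}$. Each $B_r$ integrates to zero in $z$, so (4) gives the claim about the parameters. Finally, $\xi^r_l(c)v_l(c_j)=0$ for all $r,l,j$, which gives (10). ∎

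To construct switches, fix a smooth $\sigma:\mathbb R\to[0,1]$ equal to zero on $(-\infty,0]$ and one on $[1,\infty)$. For a threshold $y\in(0,1)$, let
$$\Psi_{y,l}(c)=\sigma\Big(\frac{y-n_l(c)}h\Big)\prod_{l'<l}\sigma\Big(\frac{n_{l'}(c)-y}h\Big).$$
This can be nonzero only for the first $l$ with $n_l(c)<y$, so $\Psi_y$ is a switch. The function $\lambda_y=1-|\Psi_y|$ vanishes outside
$$W(y)=\{c:\ |n_l(c)-y|<h\text{ for some }l\}.$$

Choose thresholds $y_r\in R_r=\big[\frac{2r-1}{4k+1},\frac{2r}{4k+1}\big]$ for $r=1,\dots,2k$, and put
$$\Pi_0=1,\qquad \Pi_r=\lambda_{y_1}\cdots\lambda_{y_r},\qquad \xi^r=\Pi_{r-1}\Psi_{y_r}. \tag{11}$$
These $\xi^r$ are switches, and $1-\sum_{i\le r}|\xi^i|=\Pi_r$. The function $\Pi_r$ vanishes outside $W_r=W(y_1)\cap\dots\cap W(y_r)$.

If the thresholds are drawn independently and uniformly from their intervals, then for every $c$,
$$\Pr(c\in W_r)\le(C_0h)^r,\qquad C_0=2(m+1)(4k+1). \tag{12}$$

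We also divide $I_0$ into $T$ open cells $J_1,\dots,J_T$ of length $h$. Let $b_\tau\ge0$ be a fixed smooth bump of height one, rescaled to have compact support in $J_\tau$. If $\mathcal T$ contains at least half of the indices, then
$$u=\sum_{\tau\in\mathcal T}b_\tau \tag{13}$$
is $h$-regular and has $\bar u\ge\kappa$.

### 5.3 Few schemes

Fix a design with at most $S<\infty$ schemes. By (12), there are thresholds for which at most $S(C_0h)^{2k}$ of these schemes lie in $W_{2k}$. Their cuts occupy at most $mS(C_0h)^{2k}$ cells. We can choose $h\asymp S^{-1/(2k+1)}$ so that this number is at most $T/2$.

Let $\mathcal T$ index the unoccupied cells, and use (11) and (13). For schemes of the design in $W_{2k}$, the factor $u(c_j)$ in (10) is zero. For all other schemes, the factor $\Pi_{2k}$ is zero. The structures are therefore equivalent, and their parameters differ by at least $\kappa S^{-\alpha/(2k+1)}$. Together with Section 5.1, this completes the proof of Proposition 4. ∎

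### 5.4 Sampling error

We use Le Cam's bound in the following form (see Tsybakov, 2009, Chapter 2). Suppose one structure has parameter $\beta$, and a finite family of structures has the common parameter $\tilde\beta$. If a mixture of the sample laws of the family has $\chi^2$-divergence at most one from the sample law of the first structure, then every estimator has worst-case risk at least $|\beta-\tilde\beta|/4$.

*Proof of Proposition 5(a).* Fix a design $\pi$. By (12), choose thresholds with $\pi(W_{2k})\le Ch^{2k}$. Use (11), and let $u$ be a fixed smooth bump in $I_0$ that does not depend on $h$.

By (10), the structures give the same answers outside $W_{2k}$. Inside it, the conditional probabilities of any bracket differ by at most $Ch^\alpha$ times its length, because $u$ is Lipschitz and vanishes at $0$ and $1$. Under $A$, that probability is at least half the length. The $\chi^2$-divergence for one respondent is thus at most $Ch^{2\alpha+2k}$.

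We can choose $h\asymp N^{-1/(2\alpha+2k)}$ so that the divergence for the sample is at most one. The parameters differ by at least $\kappa h^\alpha$. ∎

For part (d), we give each cell its own random last threshold, so that the analyst does not know which schemes are informative. The calculation follows the second-moment method for mixtures (Ingster and Suslina, 2003).

*Proof of Proposition 5(d).* Here $m=2k+1$. We first note a counting fact. The open $h$-neighbourhoods of $\{0\},R_1,\dots,R_{2k}$ are disjoint. Hence a scheme in $W_r$ has cuts in at least $r$ different intervals among $I_1,\dots,I_{m+1}$.

*The prior.* Fix $\pi$. By (12), choose $y_1,\dots,y_{2k-1}$ with $\pi(W_{2k-1})\le Ch^{2k-1}$. Let $G_\tau$ be the set of schemes with a cut in $J_\tau$. Each scheme lies in at most $m$ of these sets. Therefore at least half of the indices satisfy $\pi(W_{2k-1}\cap G_\tau)\le Ch^{2k}$. Let $\mathcal T$ be this set of indices, and define $u$ by (13).

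Choose a set $\mathcal Y\subset R_{2k}$ of at least $\kappa/h$ points at mutual distances at least $2h$. For $\tau\in\mathcal T$ and $y\in\mathcal Y$, put
$$E_{\tau,y}=W_{2k-1}\cap W(y)\cap G_\tau.$$
By the counting fact, a scheme in this set has exactly one cut in $I_0$, and exactly one $n_l(c)$ within distance $h$ of $R_{2k}$. These determine $\tau$ and $y$. The sets $E_{\tau,y}$ are thus pairwise disjoint.

For each $\tau\in\mathcal T$, it follows that at least half of the $y\in\mathcal Y$ satisfy
$$\pi(E_{\tau,y})\le Ch^{2k+1}. \tag{14}$$
Draw $y(\tau)$ uniformly from these values, independently over $\tau$.

*The last switch.* Let $\rho_\tau$ be $h$-regular and $[0,1]$-valued, supported in $J_\tau$, and equal to one on the support of $b_\tau$. Keep $\xi^1,\dots,\xi^{2k-1}$ from (11), and set
$$\xi_l^{2k}(c)=\Pi_{2k-1}(c)\Big[1-\prod_{j=1}^m\Big(1-\sum_{\tau\in\mathcal T}\rho_\tau(c_j)\Psi_{y(\tau),l}(c)\Big)\Big].$$
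This function is symmetric. It is $h$-regular and $[0,1]$-valued because the $\rho_\tau$ have disjoint supports. It vanishes unless $n_l(c)<1$.

It remains to check that at most one coordinate is nonzero, and to evaluate (10). Outside $W_{2k-1}$, both $\xi^{2k}$ and (10) vanish. Inside it, at most two cuts lie in $I_0$, and there are three cases.

- If no cut lies in $I_0$, then $\xi^{2k}=0$ and (10) vanishes.
- If only $c_j$ lies in $I_0$, then at most one $\tau$ contributes, and $\xi^{2k}$ is a multiple of $\Psi_{y(\tau)}$. When $c_j\in J_\tau$ with $\tau\in\mathcal T$, (10) equals $\epsilon h^\alpha b_\tau(c_j)\Pi_{2k-1}(c)\lambda_{y(\tau)}(c)$ at that cut. It is zero otherwise.
- If two cuts lie in $I_0$, the other $2k-1$ cuts account for the first $2k-1$ thresholds. Every $n_l(c)$ is then at most $\min R_{2k}-h$, so $\Psi_y(c)=(1,0,\dots,0)$ for all $y\in R_{2k}$. Only $\xi^{2k}_1$ can be nonzero. If some $u(c_j)\ne0$, then $|\xi^{2k}|=\Pi_{2k-1}$. Hence (10) vanishes at every cut.

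Thus Lemma 3 applies. The structure $A$ does not depend on the random thresholds. All the structures $\tilde A$ have the same parameter, at distance at least $\kappa h^\alpha$ from that of $A$.

*The divergence.* By the three cases, the likelihood ratio of $\tilde A$ to $A$ for one respondent is
$$1+\sum_{\tau\in\mathcal T}\ell_{\tau,y(\tau)}.$$
The function $\ell_{\tau,y}$ is determined by $(\tau,y)$, has mean zero under $A$, and vanishes unless $c\in E_{\tau,y}$. On that set, only the two brackets adjacent to the cut in $I_0$ are affected, and both have length at least $1/8$. Hence $|\ell_{\tau,y}|\le Ch^\alpha$. By (14), $\mathbb E_A\ell^2_{\tau,y(\tau)}\le Ch^{2\alpha+2k+1}$.

Let $y'$ be an independent copy of the thresholds, and put $a=CNh^{2\alpha+2k+1}$. The functions $\ell_{\tau,y}$ have disjoint supports, and $\Pr\{y(\tau)=y'(\tau)\}\le Ch$. The divergence of the mixture therefore satisfies
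$$
\begin{aligned}
1+\chi^2&=\mathbb E\Big(1+\sum_{\tau\in\mathcal T}\mathbf 1\{y(\tau)=y'(\tau)\}\,\mathbb E_A\ell_{\tau,y(\tau)}^2\Big)^N\\
&\le\prod_{\tau\in\mathcal T}\mathbb E\exp\big(a\,\mathbf 1\{y(\tau)=y'(\tau)\}\big)\\
&\le\{1+Ch(e^a-1)\}^{T}\le\exp\{C(e^a-1)\}.
\end{aligned}
$$
We can choose $h\asymp N^{-1/(2\alpha+2k+1)}$ so that $\chi^2\le1$. Le Cam's bound completes the proof. ∎

## 6. Conclusion

Split sampling can identify parameters even when the brackets change the answers in an unknown way. Under a continuous frame of dimension at most $k$, and with the support and continuity conditions of Section 2, $2k+2$ freely varying brackets identify every frame-free parameter. Neither fewer brackets nor the shifting of an equally spaced grid can guarantee this. For smooth models and linear parameters, we have also quantified the costs of few schemes, wide brackets and finite samples.

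Several questions remain open. For $2k+3\le M\le4k+2$, we show only that the minimax exponent lies between the two in Proposition 5. The lower bounds in $S$ and $N$ use frames in products of stars, and faster rates may be possible when frames lie in $\mathbb R^k$ or act in a known way. Proposition 3 and the lower bound in $w$ already hold with frames in $\mathbb R^k$. We have not studied adaptive designs or rates for several bracketed variables. Finally, our estimator minimizes over a nonconvex class, and we do not give an efficient algorithm for it.

## References

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics* 8.

Chan, F., Mátyás, L., Reguly, Á. (2024). Modelling with sensitive variables. arXiv:2403.15220.

Cormode, G., Kulkarni, T., Srivastava, D. (2019). Answering range queries under local differential privacy. *Proceedings of the VLDB Endowment* 12.

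Ding, J., Ding, B. (2022). Interval privacy: a framework for privacy-preserving data collection. *IEEE Transactions on Signal Processing* 70.

Fankhauser, M., Peled, G.J. (2026). Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345.

Goldin, J., Reck, D. (2020). Revealed-preference analysis with framing effects. *Journal of Political Economy* 128.

Green, D., Jacowitz, K.E., Kahneman, D., McFadden, D. (1998). Referendum contingent valuation, anchoring, and willingness to pay for public goods. *Resource and Energy Economics* 20.

Groeneboom, P., Wellner, J.A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Herriges, J.A., Shogren, J.F. (1996). Starting point bias in dichotomous choice valuation with follow-up questioning. *Journal of Environmental Economics and Management* 30.

Hurewicz, W., Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

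Ingster, Y.I., Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Karasev, R. (2014). Covering dimension using toric varieties. *Topology and its Applications* 177.

Lewbel, A., McFadden, D., Linton, O. (2011). Estimating features of a distribution from binomial data. *Journal of Econometrics* 162.

Manski, C.F., Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica* 70.

Ostrand, P.A. (1965). Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society* 71.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies* 57.

Salant, Y., Rubinstein, A. (2008). (A, f): choice with frames. *Review of Economic Studies* 75.

Schw
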